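\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Explicit local measurements for low-rank recovery\\ beyond the eigenvalue bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded matrix of rank $r$ can be estimated from roughly $r$ random entries per row. The known explicit sampling patterns come from expander graphs, and their guarantees require $r^2$ entries per row. We give a deterministic polynomial-time construction for which $r^{1+o(1)}$ entries per row suffice, in every dimension. With $L$ noiseless entries per row, the max-norm estimator has mean squared error $L^{-1+o(1)}$ on the whole unit ball of the max norm. This exponent is optimal, whereas the eigenvalue method gives $L^{-1/2}$. From the same entries, a sequence of semidefinite programs recovers every rank-$r$ matrix to any precision outside a fraction $rL^{-1+o(1)}$ of its rows and columns. We also obtain explicit column-wise sketches of nearly optimal size, and $rd^{1+o(1)}$ explicit rank-one measurements from which nuclear norm minimization stably recovers every $d\times d$ matrix of rank $r$. The construction combines Ramanujan graphs, at all dyadic scales, with randomness extractors that withstand quantum side information.
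\end{abstract}

\section{Introduction}

We study the recovery of a matrix $M_0\in\R^{d_1\times d_2}$, of low rank or close to it, from measurements
\begin{equation}\label{eq:model}
y_k=\tr(A_k^\top M_0)+\eta_k,\qquad k=1,\dots,n,
\end{equation}
abbreviated as $y=\A(M_0)+\eta$. Put $d=\max(d_1,d_2)$. Lee, Srinivasa, Junge and Romberg \cite{lsjr} analyzed estimators of the form
\begin{equation}\label{eq:est}
\widehat M\in\mathop{\mathrm{argmin}}_{M\in\mathcal C}\ \norm{y-\A(M)}_2^2,
\qquad \mathcal C\subset\{M:\gamma(M)\le R\},
\end{equation}
where $\mathcal C$ is closed and convex and $\gamma$ is a tensor norm matched to the structure of the $A_k$. Their guarantees hold uniformly over $\mathcal C$, with high probability over a random $\A$. A single good operator therefore serves all inputs, but the proofs neither exhibit one nor tell us how to recognize one. This paper constructs such operators. We call an object \emph{explicit} if a deterministic algorithm produces it in time polynomial in $d$.

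\subsection{Measurement models and their norms}\label{sec:models}

We treat the three models of \cite{lsjr}. Write $\norm{U}_{2,\infty}$ for the largest Euclidean norm of a row of $U$. The minima below are over all factorizations $M=UV^\top$.

\medskip\noindent\textbf{Matrix completion.}
Each $A_k=e_{i_k}e_{j_k}^\top$ reads one entry. We use
\[
\gamma(M)=\sqrt d\,\norm{M}_{\max},\qquad \norm{M}_{\max}=\min\norm{U}_{2,\infty}\norm{V}_{2,\infty}.
\]
A rank-$r$ matrix with entries bounded by $\alpha$ has $\norm{M}_{\max}\le\alpha\sqrt r$ \cite{lmss}.

\medskip\noindent\textbf{Column-wise sketching.}
Each $A_k=a_ke_{j_k}^\top$, with $\norm{a_k}_2\le1$, acts on one column. We use
\[
\gamma(M)=\norm{M}_{\mathrm{mixed}}=\min\norm{U}_\F\norm{V}_{2,\infty}.
\]
A rank-$r$ matrix with column norms bounded by $\alpha$ has $\norm{M}_{\mathrm{mixed}}\le\alpha\sqrt r$.

\medskip\noindent\textbf{Non-local sketching.}
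The only restriction is $\norm{A_k}_\F\le1$. We use
\[
\gamma(M)=\norm{M}_*/\sqrt d,\qquad \norm{M}_*=\min\norm{U}_\F\norm{V}_\F.
\]

With these normalizations, $\norm{M}_*\le\sqrt d\,\gamma(M)$ in all three models.

\subsection{An explicit lower isometry}

A \emph{pattern} $\Omega$ is a list of positions in $[d]\times[d]$, with repetitions allowed. Its \emph{degree} is the largest number of positions in a row or column. We write $\norm{E}_\Omega^2=\sum_{(i,j)\in\Omega}E_{ij}^2$. Both quantities count multiplicity.

The standard explicit pattern is the edge set of an $L$-regular Ramanujan graph. For it, the argument of Heiman, Schechtman and Shraibman \cite{hss} gives
\begin{equation}\label{eq:hss}
\frac{\norm{E}_\F^2}{d^2}\le\frac{\norm{E}_\Omega^2}{dL}+\frac{C}{\sqrt L}\norm{E}_{\max}^2 .
\end{equation}
The factor $L^{-1/2}$ is the normalized second eigenvalue, whose order cannot be reduced when $L\le d/2$. For bounded rank-$r$ matrices, \eqref{eq:hss} is informative only if $L\gtrsim r^2$. In particular it gives nothing once $r$ exceeds $\sqrt d$.

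Our main result replaces $L^{-1/2}$ by $L^{-1+o(1)}$. Throughout,
\[
\psi(t)=\exp\!\big(C(\log\log 16t)^3\big)=t^{o(1)},
\]
where the absolute constant $C$ may differ between statements.

\begin{theorem}\label{thm:main}
For all integers $1\le L\le d$ there is an explicit pattern $\Omega$ of degree at most $L$ such that every $E=UV^\top\in\R^{d\times d}$ with $\norm{U}_{2,\infty},\norm{V}_{2,\infty}\le1$ satisfies
\begin{equation}\label{eq:main}
\norm{E}_\F^2\le\frac dL\Big[C\log^6(2L)\,\norm{E}_\Omega^2+\psi(L)\big(\norm{U}_\F^2+\norm{V}_\F^2\big)\Big].
\end{equation}
\end{theorem}

The number of columns of $U$ and $V$ is unrestricted, and the overhead $\psi(L)$ does not depend on $d$. Composing the pattern with an embedding of $\ell_2$ into $\ell_1$ carries the inequality to the other two models.

\begin{theorem}\label{thm:three}
Let $1\le L\le d$. In each of the three models there is an explicit operator $\A$, made of $n\lesssim dL$ measurement matrices of rank at most one, such that
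\begin{equation}\label{eq:three}
\norm{E}_\F^2\le\frac{Kd}{L}\big(\norm{\A(E)}_2^2+\gamma(E)^2\big)\qquad\text{for all }E\in\R^{d_1\times d_2}.
\end{equation}
Here $K=\psi(L)$ for matrix completion and $K=\psi(d)$ otherwise. In the two local models, each column is measured at most $L$ times.
\end{theorem}

Section~\ref{sec:lower} shows that the factor $d/L$ is necessary for any operator, explicit or not.

\subsection{Error bounds for convex estimators}

\begin{cor}\label{cor:est}
Let $\A$ be as in Theorem~\ref{thm:three}. For every $M_0\in\mathcal C$ and every $\eta$, the estimator \eqref{eq:est} satisfies
\[
\norm{\widehat M-M_0}_\F^2\le\frac{4Kd}{L}\big(\norm{\eta}_2^2+R^2\big).
\]
If the $\eta_k$ are independent $\mathcal N(0,\sigma^2)$ variables, then with probability at least $1-\zeta$, simultaneously for all $M_0\in\mathcal C$,
\[
\norm{\widehat M-M_0}_\F^2\lesssim\frac{Kd}{L}\Big(\sigma R\sqrt{dL\log(2d/\zeta)}+R^2\Big).
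\]
\end{cor}

For completion of a square matrix under the constraint $\norm{M}_{\max}\le\alpha\sqrt r$, the second bound becomes
\[
\frac{\norm{\widehat M-M_0}_\F^2}{d^2}\lesssim\psi(L)\bigg(\alpha\sigma\sqrt{\frac{r\log(2d/\zeta)}{L}}+\frac{\alpha^2r}{L}\bigg).
\]
Without noise, mean squared error $\epsilon\alpha^2$ thus requires $(r/\epsilon)^{1+o(1)}$ explicit entries per row, compared with $(r/\epsilon)^2$ from \eqref{eq:hss}. In the non-local model, \eqref{eq:three} gives exact and stable recovery.

\begin{cor}\label{cor:nuc}
Let $\A$ be the non-local operator of Theorem~\ref{thm:three}, and suppose $L\ge16Kr$. Let $M_0$ be any matrix, let $\norm{\eta}_2\le\delta$, and let $\widehat M$ minimize $\norm{M}_*$ subject to $\norm{y-\A(M)}_2\le\delta$. Then
\[
\norm{\widehat M-M_0}_\F\le\frac1{\sqrt r}\sum_{j>r}\sigma_j(M_0)+4\sqrt{\frac{Kd}{L}}\;\delta .
\]
\end{cor}

Hence $rd^{1+o(1)}$ explicit measurements suffice for nuclear norm minimization. There is also a geometric consequence. When $L$ is a small multiple of $d$, the kernel of $\A$ is an explicit subspace of $\R^{d\times d}$ of dimension at least $d^2/2$ on which
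\[
\sqrt d\,\norm{E}_\F/\psi(d)\le\norm{E}_*\le\sqrt d\,\norm{E}_\F .
\]

\subsection{Exact recovery without incoherence conditions}

No fixed pattern of degree at most $d/2$ determines all low-rank matrices, even the incoherent ones. If $v$ is the indicator of the unobserved positions in the first row, then the data from $uv^\top$ do not depend on $u_1$. Some rows and columns must therefore be given up. The next theorem gives up nearly the smallest possible number and assumes only a rank bound.

\begin{theorem}\label{thm:exact}
Let $\A$ be the completion operator of Theorem~\ref{thm:three}. There is a deterministic algorithm with the following property. Given $r$, $\delta>0$ and $y=\A(M_0)$, where $M_0$ is any matrix of rank at most $r$, it returns $\widehat M$ such that $\widehat M-M_0$ has Frobenius norm at most $\delta$ after deletion of at most
\[
\psi(L)\,\frac{rd}{L}
\]
rows and columns. The algorithm takes $\mathrm{poly}(d,\log(2+\norm{y}_2/\delta))$ steps. Each step is a matrix inversion or a semidefinite program of polynomial size.

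The same holds for the column-wise operator, with deletion of at most $\psi(d)\,rd/L$ columns and no rows.
\end{theorem}

The deleted set may depend on $M_0$ and $\delta$, and the algorithm does not identify it.

\subsection{Summary of contributions and related work}

To our knowledge, Theorem~\ref{thm:main} gives the first explicit pattern that improves the exponent in \eqref{eq:hss}, and Corollary~\ref{cor:nuc} gives the first explicit operator with $rd^{1+o(1)}$ measurements for stable nuclear norm recovery at all ranks.

Earlier guarantees for deterministic completion by convex programs rest on spectral properties of the pattern \cite{hss,bj,fnppw}. Bhojanapalli and Jain \cite{bj}, for example, obtain exact recovery from $O(r^2d)$ entries under a strengthened incoherence condition. Forbes and Shpilka \cite{fs} construct $O(rd)$ explicit non-local measurements with an algebraic decoder, which assumes exact rank and exact data. For sparse vectors, K\"ummerle and Mixon \cite{km} recently constructed restricted isometries with $m$ rows and sparsity $m^{2/3-o(1)}$. That property is two-sided. We prove only a lower isometry, which is all that the estimators need.

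Much more is known for random entries. Max-norm estimation is analyzed in \cite{foygel,cz,lsjr}, and \cite{foygel} contains the noiseless rate $r/L$ up to logarithms. A fixed incoherent matrix is recovered at the optimal sample size \cite{hariri,yan}. Kelner, Li, Liu, Sidford and Tian \cite{kllst} recover $99\%$ of the rows and columns of any fixed rank-$r$ matrix from $rd^{1+o(1)}$ random entries. Theorem~\ref{thm:exact} has this type of conclusion for one explicit pattern and all matrices at once, although our algorithm is slower than theirs.

The closest idea to our construction is due to Wigderson and Zuckerman \cite{wz}. They used extractors to build graphs that join any two vertex sets of a size far below what eigenvalues can certify. Their property corresponds to the case of \eqref{eq:main} in which $E$ is the indicator of a rectangle. General matrices raise two further difficulties.

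First, a set must be replaced by a singular subspace. We regard the rows of an orthonormal basis as quantum side information about the row index. The extractor of Trevisan \cite{trevisan}, as analyzed by De, Portmann, Vidick and Renner \cite{dpvr}, then yields a short list of partitions that spread every incoherent subspace almost evenly over their cells.

Second, large complete blocks do not suffice. Zeroing out any family of blocks with disjoint rows and disjoint columns at most doubles the max norm. We therefore use every dyadic cell size, and join the cells along a Ramanujan graph whose degree is inversely proportional to that size. Multiscale hashing and extractors have been used for sparse vectors in \cite{gstv,indyk}.

The algorithm in Theorem~\ref{thm:exact} combines the log-det heuristic \cite{fhb} with a diagonal rescaling in the spirit of Forster \cite{forster}. Reweighting to flatten leverage scores was proposed for completion in \cite{wzz}.

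Section~\ref{sec:prelim} states the results that we import. Section~\ref{sec:paving} constructs the partitions, and Section~\ref{sec:pattern} proves Theorem~\ref{thm:main}. The error bounds are derived in Section~\ref{sec:upper} and the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:lower} contains the lower bounds and is followed by a discussion.

\section{Notations and preliminaries}\label{sec:prelim}

We write $[d]=\{1,\dots,d\}$, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The symbol $\E_x$ denotes the uniform average over the range of $x$. The spectral norm is $\norm{\cdot}$, and $\sigma_1(E)\ge\sigma_2(E)\ge\cdots$ are the singular values of $E$. The matrix $U_I$ agrees with $U$ on the rows in $I$ and is zero elsewhere. Likewise, $E_{I,J}$ agrees with $E$ on $I\times J$ and is zero elsewhere. If $\rank(E-G)\le q$, the Eckart--Young--Mirsky theorem gives
\begin{equation}\label{eq:ey}
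\sum_{j>q}\sigma_j(E)\le\norm{G}_*,\qquad \sum_{j>q}\sigma_j(E)^2\le\norm{G}_\F^2 .
\end{equation}

\subsection{Ramanujan graphs}

Bipartite Ramanujan multigraphs exist for all degrees and sizes \cite{mss} and can be found in deterministic polynomial time \cite{cohen}. Splitting such a graph into perfect matchings gives the following statement, which is trivial for $\Delta\le4$.

\begin{theorem}[\cite{mss,cohen}]\label{thm:ram}
Given positive integers $p$ and $\Delta$, one can compute in time $\mathrm{poly}(p,\Delta)$ permutations $\pi_1,\dots,\pi_\Delta$ of $[p]$ whose permutation matrices $\Pi_1,\dots,\Pi_\Delta$ satisfy
\[
\Big\|\frac1\Delta\sum_{v=1}^\Delta\Pi_v-\frac1p\mathbf 1\mathbf 1^\top\Big\|\le\frac2{\sqrt\Delta}.
\]
\end{theorem}

The same bound holds when this matrix acts on functions from $[p]$ to a Hilbert space.

\subsection{Quantum-proof extractors}

By \cite[Section~5.1]{dpvr}, there is a quantum-proof strong extractor from $a$ bits to $c$ bits with error $\varepsilon$, min-entropy threshold $c+O(\log(a/\varepsilon))$, and seed length $O(\log^3(a/\varepsilon))$. Writing out the definitions gives a statement about matrices.

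\begin{theorem}[\cite{dpvr}]\label{thm:ext}
There is an absolute constant $C_0\ge1$ with the following property. For integers $1\le c\le a$ and $0<\varepsilon\le1/2$, there is a map $\Ext:[2^a]\times[T]\to[2^c]$, computable in time $\mathrm{poly}(a/\varepsilon)$, with $T\le\exp(C_0\log^3(a/\varepsilon))$, such that
\[
\E_{\omega\in[T]}\sum_{v\in[2^c]}\Big\|\sum_{u:\,\Ext(u,\omega)=v}\rho_u-2^{-c}\sum_u\rho_u\Big\|_*\le2\varepsilon
\]
whenever $(\rho_u)_{u\in[2^a]}$ and $\Sigma$ are positive semidefinite matrices, of any common size, with
\[
\sum_u\tr\rho_u=1,\qquad \rho_u\preceq\Sigma\ \text{ for all }u,\qquad \tr\Sigma\le2^{-c}(\varepsilon/a)^{C_0}.
\]
\end{theorem}

After padding the seed with unused bits, we may assume that $T$ does not depend on $c$.

\subsection{Euclidean sections of $\ell_1$}

Guruswami, Lee and Razborov \cite{glr} construct explicit subspaces of $\R^N$ of dimension $(1-o(1))N$ on which $\sqrt N\norm{x}_2\le(\log N)^{O(\log\log\log N)}\norm{x}_1$. An orthonormal system in such a subspace, which can be computed to any precision, gives the following.

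\begin{theorem}[\cite{glr}]\label{thm:glr}
There is an explicit $\Phi\in\R^{N\times d}$ with $d\le N\lesssim d$ and $\Phi^\top\Phi=I$, and a number $1\le\kappa\le\psi(d)$, such that $\norm{\Phi x}_1\ge\sqrt N\norm{x}_2/\kappa$ for all $x\in\R^d$.
\end{theorem}

\section{Explicit pavings of incoherent subspaces}\label{sec:paving}

We begin with two reductions for Theorem~\ref{thm:main}. If $L$ is below an absolute constant, the empty pattern works, because $\norm{E}_\F^2\le d\norm{U}_\F^2$. We may therefore take $L$ large. We may also assume that $d$ and $L$ are powers of two. Indeed, we can round $L$ down, pad $E$ with zeros, and discard the padded positions from the pattern.

The following parameters are fixed in this section and the next:
\[
\ell=\log_2L,\qquad \varepsilon=10^{-3}\ell^{-5},\qquad m=2^a=\min(d,L^4).
\]
Let $T$ be given by Theorem~\ref{thm:ext}. Let $\Lambda$ be the least power of two with $\Lambda\ge\varepsilon^{-1}(a/\varepsilon)^{C_0}$, and let $D$ be the power of two with
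\begin{equation}\label{eq:D}
2\ell\Lambda T^2D\le L<4\ell\Lambda T^2D .
\end{equation}
Since $a\le4\ell$, we have $L/D\le\psi(L)$. In particular $D\ge1$ for large $L$. The set of \emph{scales} is $\mathcal B=\{1,2,4,\dots,D\}$, and $|\mathcal B|+1\le\ell$.

Applying the extractor directly on $[d]$ would make the number of seeds depend on $d$. To avoid this, we use a matrix-valued version of the zig-zag construction for sources of high min-entropy \cite{gw,rvw}.

\begin{lemma}\label{lem:hash}
Let $B\in\mathcal B$ and $b=\Lambda B$. There are explicit maps $h_\omega:[d]\to[d/b]$, $\omega\in[T]^2$, with the following property. Let $s\ge1$, and let $f:[d]\to\R^{s\times s}$ satisfy $0\preceq f(i)\preceq BI$ and $\tr\bar f\le s$, where $\bar f=\E_if(i)$. Then
\[
\E_\omega\E_z\Big\|\frac1b\sum_{i:\,h_\omega(i)=z}f(i)-\bar f\Big\|_*\le9\varepsilon s .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:D}, $b\le L/2\le m/2$. Put $\Delta=m/b$, and take $\Ext:[m]\times[T]\to[\Delta]$ from Theorem~\ref{thm:ext}. We claim that any $g:[m]\to\R^{s\times s}$ with $0\preceq g\preceq BI$ and mean $\bar g$ satisfies
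\begin{equation}\label{eq:small}
\E_{\omega\in[T]}\E_{v\in[\Delta]}\Big\|\frac1b\sum_{u:\,\Ext(u,\omega)=v}g(u)-\bar g\Big\|_*\le2\varepsilon(\tr\bar g+s).
\end{equation}
The left side is at most $2\tr\bar g$, which settles the case $\tr\bar g\le\varepsilon s$. Otherwise put $\rho_u=g(u)/(m\tr\bar g)$ and $\Sigma=BI/(m\tr\bar g)$. Then
\[
\tr\Sigma\le\frac{B}{m\varepsilon}=\frac1{\Delta\Lambda\varepsilon}\le\frac1\Delta\Big(\frac\varepsilon a\Big)^{C_0}.
\]
Theorem~\ref{thm:ext} now bounds the left side of \eqref{eq:small} by $2\varepsilon\tr\bar g$, proving the claim.

Identify $[d]$ with $[d/m]\times[m]$. Let $\pi_1,\dots,\pi_\Delta$ be the permutations of $[d/m]$ from Theorem~\ref{thm:ram}. For $\omega=(\omega_1,\omega_2)$, define
\[
h_\omega(x,u)=\big(\pi_{\Ext(u,\omega_1)}(x),\ \Ext(u,\omega_2)\big)\in[d/m]\times[\Delta].
\]
The target set has $d/b$ elements. Consider the three averages
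\[
f_1(x)=\E_uf(x,u),\qquad f_2(x)=\E_vf_1(\pi_v^{-1}x),\qquad f_3(x)=\E_uf\big(\pi_{\Ext(u,\omega_1)}^{-1}x,u\big).
\]
Each has mean $\bar f$ over $x$. For $f_3$ this holds for every $\omega_1$.

If $m=d$, then $f_2=\bar f$. Otherwise $\Delta\ge L^3$. Using Theorem~\ref{thm:ram}, $\norm{f_1(x)}_\F\le B\sqrt s$ and $B\le L$, we get
\[
\E_x\norm{f_2(x)-\bar f}_*\le\sqrt s\,\big(\E_x\norm{f_2(x)-\bar f}_\F^2\big)^{1/2}\le\frac{2Bs}{\sqrt\Delta}\le\varepsilon s
\]
for large $L$. Next,
\[
f_3(x)-f_2(x)=\E_v\Big[\frac1b\sum_{u:\,\Ext(u,\omega_1)=v}f(\pi_v^{-1}x,u)-f_1(\pi_v^{-1}x)\Big].
\]
For each $v$, the point $\pi_v^{-1}x$ is uniform when $x$ is uniform. Applying \eqref{eq:small} to the functions $f(x,\cdot)$ therefore gives
\[
\E_{\omega_1}\E_x\norm{f_3(x)-f_2(x)}_*\le2\varepsilon(\tr\bar f+s)\le4\varepsilon s .
\]
Finally, fix $\omega_1$ and $x$, and apply \eqref{eq:small} to $g(u)=f(\pi_{\Ext(u,\omega_1)}^{-1}x,u)$, whose mean is $f_3(x)$. Averaging over $\omega_1$ and $x$ yields
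\[
\E_\omega\E_{x,v}\Big\|\frac1b\sum_{i:\,h_\omega(i)=(x,v)}f(i)-f_3(x)\Big\|_*\le4\varepsilon s .
\]
The three estimates add up to the assertion.
\end{proof}

Call $P\in\R^{d\times s}$ \emph{$B$-flat} if $\norm{P}\le1$ and $\norm{P}_{2,\infty}^2\le B/d$. The next proposition paves all such matrices, up to a small Frobenius error, by one list of partitions.

\begin{prop}\label{prop:paving}
Let $B\in\mathcal B$ and $p=2d/(\Lambda B)$. There are explicit partitions $(C^\omega_1,\dots,C^\omega_p)$ of $[d]$, indexed by $\omega\in[T]^2$, into possibly empty cells of size at most $\Lambda B$, with the following property. For every $s$ and every $B$-flat $P\in\R^{d\times s}$, there are matrices $P^\omega\in\R^{d\times s}$ with
\[
\norm{P^\omega}^2\le2,\qquad \max_z\norm{P^\omega_{C^\omega_z}}^2\le\frac4p,\qquad \E_\omega\norm{P-P^\omega}_\F^2\le18\varepsilon s .
\]
\end{prop}

\begin{proof}
Put $b=\Lambda B$. Cut each fiber $H$ of $h_\omega$ into $\lceil|H|/b\rceil$ cells of size at most $b$. This produces at most $2d/b=p$ cells, and we add empty cells to reach $p$.

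Let $x_i^\top$ be the rows of $P$, and apply Lemma~\ref{lem:hash} to $f(i)=d\,x_ix_i^\top$. Here $\bar f=P^\top P\preceq I$. For a fiber $H$, put
\[
f_H=\frac1b\sum_{i\in H}f(i)=\frac db\,P_H^\top P_H,
\]
and let $\Theta_H$ be the spectral projection of $f_H$ for the interval $(2,\infty)$. Define $P^\omega=\sum_HP_H(I-\Theta_H)$. On each fiber, and hence on each cell, its squared spectral norm is at most $2b/d=4/p$. Summing over the $d/b$ fibers gives $\norm{P^\omega}^2\le2$.

Since $\tr(\Theta_H\bar f)\le\tr\Theta_H\le\frac12\tr(\Theta_Hf_H)$, we have
\[
\tr(\Theta_Hf_H)\le2\tr\big(\Theta_H(f_H-\bar f)\big)\le2\norm{f_H-\bar f}_* .
\]
The last assertion follows from $\norm{P-P^\omega}_\F^2=\frac bd\sum_H\tr(\Theta_Hf_H)$ and Lemma~\ref{lem:hash}.
\end{proof}

\section{Construction and analysis of the sampling pattern}\label{sec:pattern}

Fix a scale $B\in\mathcal B$, and put $p=2d/(\Lambda B)$ and $\Delta=D/B$. Take the partitions of Proposition~\ref{prop:paving} and the permutations $\pi_1,\dots,\pi_\Delta$ of $[p]$ from Theorem~\ref{thm:ram}. Let $\Omega_{B,\omega}$ list all positions in the blocks
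\[
C^\omega_z\times C^\omega_{\pi_v(z)},\qquad z\in[p],\quad v\in[\Delta].
\]
The pattern $\Omega$ is the concatenation of the lists $\Omega_{B,\omega}$ over $B\in\mathcal B$ and $\omega\in[T]^2$. Each list has degree at most $\Lambda B\Delta=\Lambda D$. By \eqref{eq:D}, $\Omega$ has degree at most $L$, and it is explicit.

\subsection{Estimate at one scale}

\begin{lemma}\label{lem:scale}
Let $B\in\mathcal B$, and let $P,Q\in\R^{d\times s}$ be $B$-flat. Every $E\in\R^{d\times d}$ satisfies
\[
|\tr(P^\top EQ)|\le11\sqrt{\varepsilon s}\,\norm{E}_\F+12\sqrt{\frac{s\ell d}{L}}\,\norm{E}_\Omega+8\sqrt{\frac BD}\,\norm{E}_* .
\]
\end{lemma}

\begin{proof}
Fix $\omega$. Write $\tilde P=P^\omega$, $\tilde Q=Q^\omega$ and $C_z=C_z^\omega$. The identity $PQ^\top-\tilde P\tilde Q^\top=(P-\tilde P)Q^\top+\tilde P(Q-\tilde Q)^\top$ gives
\begin{equation}\label{eq:s1}
|\tr(P^\top EQ)-\tr(\tilde P^\top E\tilde Q)|\le\big(\norm{P-\tilde P}_\F+\sqrt2\,\norm{Q-\tilde Q}_\F\big)\norm{E}_\F .
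\end{equation}
Factor $E=UV^\top$ with $\norm{U}_\F\norm{V}_\F=\norm{E}_*$, and put
\[
X_z=\tilde P_{C_z}^\top U_{C_z},\qquad Y_z=\tilde Q_{C_z}^\top V_{C_z}.
\]
Then $\tr(\tilde P^\top E\tilde Q)=\sum_{z,z'}\langle X_z,Y_{z'}\rangle$. Proposition~\ref{prop:paving} gives $\sum_z\norm{X_z}_\F^2\le\frac4p\norm{U}_\F^2$ and $\sum_z\norm{Y_z}_\F^2\le\frac4p\norm{V}_\F^2$. By Theorem~\ref{thm:ram},
\begin{equation}\label{eq:s2}
\Big|\sum_{z,z'}\langle X_z,Y_{z'}\rangle-\frac p\Delta\sum_{z,v}\langle X_z,Y_{\pi_v(z)}\rangle\Big|
\le\frac{2p}{\sqrt\Delta}\cdot\frac4p\,\norm{E}_*=8\sqrt{\frac BD}\,\norm{E}_* .
\end{equation}
Each inner product involves only one block of $E$:
\[
|\langle X_z,Y_{z'}\rangle|=\big|\tr\big(\tilde P_{C_z}^\top E_{C_z,C_{z'}}\tilde Q_{C_{z'}}\big)\big|\le\frac{4\sqrt s}p\,\norm{E_{C_z,C_{z'}}}_\F .
\]
The Cauchy--Schwarz inequality over the $p\Delta$ observed blocks gives
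\begin{equation}\label{eq:s3}
\frac p\Delta\sum_{z,v}|\langle X_z,Y_{\pi_v(z)}\rangle|\le4\sqrt{\frac{sp}\Delta}\,\norm{E}_{\Omega_{B,\omega}}=4\sqrt{\frac{2sd}{\Lambda D}}\,\norm{E}_{\Omega_{B,\omega}} .
\end{equation}
Add \eqref{eq:s1}--\eqref{eq:s3} and average over $\omega$. The assertion follows from $(1+\sqrt2)\sqrt{18}\le11$, from $\E_\omega\norm{E}_{\Omega_{B,\omega}}\le\norm{E}_\Omega/T$, and from $\Lambda DT^2>L/(4\ell)$.
\end{proof}

\subsection{Combining the scales}

The singular vectors of $E$ need not be flat. Their heavy rows force a larger scale $B$, where Lemma~\ref{lem:scale} is weaker. However, such rows are few, and the bound on the rows of $U$ and $V$ makes their contribution to the nuclear norm small. The two effects cancel.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mu^2=\norm{U}_\F^2+\norm{V}_\F^2$. The rows of $U$ and $V$ have norm at most one, so
\begin{equation}\label{eq:sub}
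\norm{E_{I,J}}_*\le\norm{U_I}_\F\norm{V_J}_\F\le\mu\sqrt{\min(|I|,|J|)}\qquad\text{for all }I,J\subset[d].
\end{equation}
Fix $s\in\mathcal B$. Let $P,Q\in\R^{d\times s}$ contain the leading $s$ left and right singular vectors of $E$. Partition the row indices according to $t_i=d\norm{P^\top e_i}_2^2$:
\[
I_s=\{t_i\le s\},\qquad I_B=\{B/2<t_i\le B\}\ \ (B\in\mathcal B,\ B>s),\qquad I_{2D}=\{t_i>D\}.
\]
There are at most $\ell$ classes. Since $\sum_it_i=sd$, each satisfies $|I_B|\le2sd/B$. Define the classes $J_B$ from $Q$ in the same way.

Let $I=I_{B_1}$, $J=J_{B_2}$ and $B=\max(B_1,B_2)$. By \eqref{eq:sub}, $\norm{E_{I,J}}_*\le\mu\sqrt{2sd/B}$. If $B\le D$, then $P_I$ and $Q_J$ are $B$-flat, and Lemma~\ref{lem:scale} applied to $E_{I,J}$ gives
\[
|\tr(P_I^\top E_{I,J}Q_J)|\le\sqrt s\,\Xi,\qquad
\Xi:=11\sqrt\varepsilon\,\norm{E}_\F+12\sqrt{\frac{\ell d}L}\,\norm{E}_\Omega+12\mu\sqrt{\frac dD}.
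\]
If $B=2D$, the same bound holds because the trace is at most $\norm{E_{I,J}}_*\le\mu\sqrt{sd/D}$ in absolute value. Summing over the pairs of classes,
\[
s\,\sigma_s(E)\le\tr(P^\top EQ)\le\ell^2\sqrt s\,\Xi .
\]
Hence $\sum_{s\le j<2s}\sigma_j(E)^2\le\ell^4\Xi^2$ for every $s\in\mathcal B$. By \eqref{eq:sub}, the remaining singular values satisfy
\[
\sum_{j\ge2D}\sigma_j(E)^2\le\frac{\norm{E}_*^2}{2D}\le\frac{d\mu^2}D .
\]
Altogether,
\[
\norm{E}_\F^2\le\ell^5\Xi^2+\frac{d\mu^2}D
\le363\,\varepsilon\ell^5\norm{E}_\F^2+432\,\ell^6\frac dL\norm{E}_\Omega^2+433\,\ell^5\frac dD\mu^2 .
\]
As $363\,\varepsilon\ell^5<1/2$, the first term can be absorbed on the left. Together with $L/D\le\psi(L)$, this proves \eqref{eq:main}.
\end{proof}

\section{Estimation error upper bounds}\label{sec:upper}

\subsection{Transfer to the three models}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Padding with zeros changes none of the norms, so we assume $d_1=d_2=d$. By homogeneity, the pattern of Theorem~\ref{thm:main} in any dimension $N\ge L$ satisfies
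\begin{equation}\label{eq:maxform}
\norm{G}_\F^2\le\psi(L)\frac NL\big(\norm{G}_\Omega^2+N\norm{G}_{\max}^2\big),\qquad G\in\R^{N\times N}.
\end{equation}
For $N=d$, this is the assertion for matrix completion.

For the other models, take $\Phi$, $N$ and $\kappa$ from Theorem~\ref{thm:glr}, and let $\Omega$ be the pattern in dimension $N$. Let $\phi_i^\top$ be the rows of $\Phi$. They have norm at most one. If $I\subset[N]$ and $|I^c|\le N/(4\kappa^2)$, then
\begin{equation}\label{eq:spread}
\norm{(\Phi x)_I}_2\ge\frac{\norm{\Phi x}_1-\sqrt{|I^c|}\,\norm{x}_2}{\sqrt N}\ge\frac{\norm{x}_2}{2\kappa}.
\end{equation}
For a matrix $U$ with $d$ rows, define
\[
I(U)=\big\{i:\norm{U^\top\phi_i}_2\le2\kappa\norm{U}_\F/\sqrt N\big\}.
\]
Since $\norm{\Phi U}_\F=\norm{U}_\F$, Markov's inequality shows that \eqref{eq:spread} applies to $I(U)$.

For column-wise sketching, use the matrices $\phi_ie_j^\top$ with $(i,j)\in\Omega$ and $j\le d$. Let $E=UV^\top$ attain the mixed norm, and let $G$ be $(\Phi U)_{I(U)}V^\top$ padded with zero columns. Then
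\[
\norm{E}_\F\le2\kappa\norm{G}_\F,\qquad \norm{G}_\Omega\le\norm{\A(E)}_2,\qquad \norm{G}_{\max}\le\frac{2\kappa}{\sqrt N}\norm{E}_{\mathrm{mixed}} .
\]

For non-local sketching, use the matrices $\phi_i\phi_j^\top$ with $(i,j)\in\Omega$. Let $E=UV^\top$ attain the nuclear norm, and put $G=(\Phi E\Phi^\top)_{I(U),I(V)}$. Applying \eqref{eq:spread} to the columns and then to the rows, we obtain
\[
\norm{E}_\F\le4\kappa^2\norm{G}_\F,\qquad \norm{G}_\Omega\le\norm{\A(E)}_2,\qquad \norm{G}_{\max}\le\frac{4\kappa^2}{N}\norm{E}_* .
\]
In both cases, \eqref{eq:maxform} gives \eqref{eq:three} with $K\lesssim\kappa^8\psi(L)$.
\end{proof}

\subsection{Convex estimators}

Both corollaries follow from \eqref{eq:three} by standard arguments; compare \cite{cz,kkrt}. Put $E=\widehat M-M_0$.

\begin{proof}[Proof of Corollary~\ref{cor:est}]
We have $\gamma(E)\le2R$. Optimality of $\widehat M$ gives $\norm{\A(E)}_2^2\le2\langle\eta,\A(E)\rangle$. Hence $\norm{\A(E)}_2\le2\norm{\eta}_2$, and the first bound follows.

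For the second bound, use
\[
\langle\eta,\A(E)\rangle\le\norm{\A^*(\eta)}\,\norm{E}_*\le2R\sqrt d\,\norm{\A^*(\eta)} .
\]
In each model, $\A^*(\eta)$ is obtained from $G=\sum_k\eta_ke_{i_k}e_{j_k}^\top$ by multiplication with contractions, where $(i_k,j_k)$ runs over the positions used. This Gaussian series has dimensions $O(d)$ and variance parameter at most $\sigma^2L$. By \cite[Theorem~1.5]{tropp}, $\mathbb P(\norm{G}\ge t)\le Cd\exp(-t^2/(2\sigma^2L))$. Thus $\norm{\A^*(\eta)}\lesssim\sigma\sqrt{L\log(2d/\zeta)}$ with probability at least $1-\zeta$. Substitution in \eqref{eq:three} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nuc}]
Let $t=\sum_{j>r}\sigma_j(M_0)$. Mirsky's inequality gives
\[
\norm{M_0}_*\ge\norm{M_0+E}_*\ge\sum_j|\sigma_j(M_0)-\sigma_j(E)| .
\]
It follows that $\sum_{j>r}\sigma_j(E)\le\sum_{j\le r}\sigma_j(E)+2t$, and so $\norm{E}_*\le2\sqrt r\norm{E}_\F+2t$. Also $\norm{\A(E)}_2\le2\delta$. By \eqref{eq:three} and $L\ge16Kr$,
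\[
\norm{E}_\F\le2\delta\sqrt{\frac{Kd}L}+\frac{\norm{E}_*}{4\sqrt r}\le2\delta\sqrt{\frac{Kd}L}+\frac{\norm{E}_\F}2+\frac t{2\sqrt r}.\qedhere
\]
\end{proof}

\section{Algorithm for exact recovery}\label{sec:alg}

Again assume $d_1=d_2=d$. Put $\beta=\psi(L)d/L\ge1$, with $\psi$ as in Theorem~\ref{thm:main}. We use only the following consequence of that theorem. If $E=UV^\top$ vanishes on $\Omega$ and $\norm{U}_{2,\infty}^2,\norm{V}_{2,\infty}^2\le t$, then
\begin{equation}\label{eq:nsp}
\norm{E}_\F^2\le\beta t\big(\norm{U}_\F^2+\norm{V}_\F^2\big).
\end{equation}
Vanishing on $\Omega$ is preserved when rows and columns are rescaled. This lets us apply \eqref{eq:nsp} to matrices with no bound on their entries.

\begin{lemma}\label{lem:local}
Let $q>0$ and $0<\theta\le1$. Suppose that $E$ vanishes on $\Omega$ and $\sum_{j>q}\sigma_j(E)\le q$. Then there are $I,J\subset[d]$ with
\[
|I^c|+|J^c|\le8\beta q/\theta,\qquad \norm{E_{I,J}}_\F^2\le8\theta q .
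\]
\end{lemma}

The proof is in Appendix~\ref{app:local}. Applied to arbitrarily large multiples of a difference, the lemma shows that two rank-$r$ matrices which agree on $\Omega$ are equal outside at most $16\beta r$ rows and columns.

We now describe the algorithm. Call $(W_1,W_2,Z)$ \emph{feasible} if
\[
\begin{bmatrix}W_1&Z\\Z^\top&W_2\end{bmatrix}\succeq0\qquad\text{and}\qquad Z=M_0\text{ on }\Omega,
\]
and write $W=W_1\oplus W_2$. Fix $\tau>0$ and $\lambda=c_1/\beta$, where $c_1\le1$ and $C_1\ge1$ are the constants of Lemma~\ref{lem:descent} below. The algorithm maintains a feasible triple and a diagonal matrix $S=S_1\oplus S_2=\mathrm{diag}(s_1,\dots,s_{2d})$ with $s_i\in\{\tau,2\tau,4\tau,\dots\}$. Define the leverage scores and the effective rank by
\[
w_i=1-s_i\big[(W+S)^{-1}\big]_{ii},\qquad k=\sum_{i=1}^{2d}w_i=\tr\big((W+S)^{-1}W\big).
\]
Initially $Z$ is the data matrix filled with zeros, $W_1=W_2=\norm{y}_2I$, and $S=\tau I$. At each step, perform the first of the following rules that applies.
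\begin{enumerate}
\item If some $w_i>2\lambda$, double $s_i$.
\item If some $i$ has $s_i>\tau$ and $w_i<\lambda/3$, halve $s_i$.
\item If $k>C_1r$, replace the triple by a feasible triple $(W_1',W_2',Z')$ that minimizes $\tr((W+S)^{-1}W')$ to within a factor of two.
\item Return $\widehat M=Z$.
\end{enumerate}

\begin{lemma}\label{lem:descent}
There are absolute constants $0<c_1\le1\le C_1$ such that the following holds whenever $\rank M_0\le r$, the triple is feasible, and all $w_i\le2\lambda$.
\begin{enumerate}
\item[(a)] There are $I,J$ with $|I^c|+|J^c|\lesssim\beta(k+r)$ and
$\big\|\big(S_1^{-1/2}(Z-M_0)S_2^{-1/2}\big)_{I,J}\big\|_\F^2\lesssim k+r$.
\item[(b)] If $k>C_1r$, then some feasible triple has $\tr((W+S)^{-1}W')\le k/4$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:descent}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Consider the potential
\[
\Psi=\log\det(W+S)-\log\det S+\lambda\sum_i\log(s_i/\tau)\ge0 .
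\]
Its initial value is $\Psi_0=2d\log(1+\norm{y}_2/\tau)$. By the determinant formula for a rank-one update, multiplying $s_i$ by $x$ changes $\Psi$ by
\[
\log\big(1-(1-1/x)w_i\big)+\lambda\log x .
\]
Under rules 1 and 2, this is at most $-0.3\lambda$. Under rule 3, concavity of $\log\det$ and Lemma~\ref{lem:descent}(b) bound the change by
\[
\tr\big((W+S)^{-1}(W'-W)\big)\le-k/2\le-0.3\lambda .
\]
The algorithm therefore stops after $O(1+\beta\Psi_0)$ steps. Throughout, $s_i\le\tau e^{\Psi_0/\lambda}$ and $W\preceq e^{\Psi_0}S$, so the logarithm of the condition number of $W+S$ stays polynomially bounded.

At termination $k\le C_1r$, all $w_i\le2\lambda$, and every index with $s_i>\tau$ has $w_i\ge\lambda/3$. There are at most $3k/\lambda\lesssim\beta r$ such indices. Delete the corresponding rows and columns, together with $I^c$ and $J^c$ from Lemma~\ref{lem:descent}(a). What remains of $Z-M_0$ has Frobenius norm $O(\tau\sqrt r)$. Choosing $\tau$ to be a small multiple of $\delta/\sqrt r$ proves the assertion for completion.

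In the column-wise model, the data are entries of $\Phi M_0$, which we pad to size $N\times N$. Run the algorithm on this matrix with accuracy $\delta/(4\kappa)$. Let $Z$ be its output and let $I,J$ be the retained sets, so that $|I^c|+|J^c|\lesssim\psi(L)rd/L$. We may assume $|I^c|\le N/(16\kappa^2)$. Otherwise, for a suitable constant in $\psi(d)$, the theorem allows all columns to be deleted.

Define the $j$th column of $\widehat M$ to be a minimizer of $\norm{Ze_j-\Phi x}_1$, as in \cite{ct}. This is a linear program. Put $g=(\widehat M-M_0)e_j$ and $z=(Z-\Phi M_0)e_j$. From $\norm{z-\Phi g}_1\le\norm{z}_1$ we obtain
\[
\frac{\sqrt N}\kappa\norm{g}_2\le\norm{\Phi g}_1\le2\norm{(\Phi g)_{I^c}}_1+2\norm{z_I}_1\le\frac{\sqrt N}{2\kappa}\norm{g}_2+2\sqrt N\norm{z_I}_2 .
\]
Thus $\norm{g}_2\le4\kappa\norm{z_I}_2$. Squaring and summing over $j\in J\cap[d]$ finishes the proof.
\end{proof}

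\section{Information-theoretic lower bounds}\label{sec:lower}

\begin{prop}\label{prop:lower}
Let $d_1=d_2=d$ and $1\le L\le d/2$. Suppose that $\A$ measures each column at most $L$ times in one of the local models, or takes at most $dL$ measurements in the non-local model.
\begin{enumerate}
\item[(a)] Some nonzero $E\in\ker\A$ has $\norm{E}_\F^2\ge\frac d{8L}\gamma(E)^2$. Consequently, every estimator has worst-case squared error at least $dR^2/(8L)$ on $\{\gamma\le R\}$, even without noise.
\item[(b)] In matrix completion with $r\le L$ and $\delta<1/2$, any guarantee of the form in Theorem~\ref{thm:exact} must allow at least $rd/(8L)$ deleted rows and columns.
\end{enumerate}
\end{prop}

\begin{proof}
(a) For completion, let $E$ be the indicator of the unobserved positions. The indicator of the observed positions has column norms at most $\sqrt L$, and hence max norm at most $\sqrt L$. Thus $\norm{E}_{\max}\le2\sqrt L$, while $\norm{E}_\F^2\ge d^2/2$.

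For column-wise sketching, fix a subspace of dimension $L+1$. For each column, choose a unit vector in this subspace that is annihilated by the measurements of that column. The resulting matrix has $\norm{E}_\F^2=d$ and $\norm{E}_{\mathrm{mixed}}^2\le L+1$.

For non-local sketching, a dimension count gives a nonzero kernel element supported on $L+1$ columns. It satisfies $\norm{E}_*^2\le(L+1)\norm{E}_\F^2$.

In each case, the two matrices $\pm RE/\gamma(E)$ produce the same data.

(b) Let $t=\lfloor d/(2L)\rfloor$, and fix disjoint column sets $J_1,\dots,J_r$ of size $t$. The observations in $J_a$ involve at most $d/2$ rows, and $rt\le d/2$. We can therefore choose disjoint row sets $I_1,\dots,I_r$ of size $t$ such that each $I_a\times J_a$ is unobserved. The indicator of the union of these blocks has rank $r$ and gives the same data as the zero matrix. It has $rt\ge rd/(4L)$ unit entries in distinct rows and columns. Each of them must be deleted for at least one of the two inputs.
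\end{proof}

\section{Discussion}

Explicit measurements achieve the optimal noiseless error for the max norm, the mixed norm and the nuclear norm, up to a subpolynomial factor. All three results derive from the single inequality \eqref{eq:main}, and a rescaling argument turns the same inequality into exact recovery.

The factor $\psi(L)$ is dominated by the number of extractor seeds, and it makes the construction impractical at moderate sizes. A version of Theorem~\ref{thm:ext} with seed length $O(\log(a/\varepsilon))$ would reduce $\psi(L)$ to a power of $\log L$ with no other change. For the two sketching models, the distortion in Theorem~\ref{thm:glr} would have to be improved as well. We have not obtained a two-sided restricted isometry, nor a decoder that runs in nearly linear time.

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Put $t=\theta/\beta$, and minimize
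\[
\norm{\mathrm{diag}(a)\,E\,\mathrm{diag}(b)}_*-t\sum_i\log a_i-t\sum_j\log b_j
\]
over $a,b\in(0,1]^d$. The minimum is attained, because the function is continuous and tends to infinity when a coordinate tends to zero. Let $\tilde E$ be the rescaled matrix at a minimizer. Write $\tilde E=UV^\top$ with $\norm{U}_\F^2=\norm{V}_\F^2=\nu:=\norm{\tilde E}_*$, and let $u_i^\top$ be the rows of $U$.

If $a_i$ is multiplied by $x$, the nuclear norm becomes at most $\nu+\frac12(x^2-1)\norm{u_i}_2^2$. Minimality gives
\[
\tfrac12(x^2-1)\norm{u_i}_2^2\ge t\log x\qquad\text{for }0<x\le1/a_i .
\]
Letting $x\to1$ shows that $\norm{u_i}_2^2\le t$, with equality if $a_i<1$. The same holds for $V$ and $b$. Hence $I=\{i:a_i=1\}$ and $J=\{j:b_j=1\}$ satisfy $|I^c|+|J^c|\le2\nu/t$.

The matrix $\tilde E$ vanishes on $\Omega$, so \eqref{eq:nsp} gives
\[
\norm{E_{I,J}}_\F^2\le\norm{\tilde E}_\F^2\le2\theta\nu .
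\]
Since $\sigma_j(\tilde E)\le\sigma_j(E)$ for all $j$,
\[
\nu\le\sqrt q\,\norm{\tilde E}_\F+q\le\sqrt{2q\nu}+q\le\nu/2+2q .
\]
Thus $\nu\le4q$, and both assertions follow. \qed

\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Multiply the block matrix by $S^{-1/2}$ on both sides, and replace $M_0$ by $S_1^{-1/2}M_0S_2^{-1/2}$. This preserves feasibility, the rank of $M_0$, the scores $w_i$ and the objective in (b). We may therefore assume $S=I$.

Write $W_1=UU^\top$, $W_2=VV^\top$ and $Z=UV^\top$. If $u_i^\top$ is a row of $U$, its score is $w_i=u_i^\top(I+U^\top U)^{-1}u_i$. The scores $w_{d+j}$ are expressed in the same way through $V$. Let $c_1=\theta^2$, where $0<\theta\le1$ is an absolute constant chosen at the end. Put $q=2k+r$ and $E=Z-M_0$.

\medskip\noindent\textbf{Part (a).}
Let $\Theta$ be the spectral projection of $U^\top U$ for $[0,1]$, and put $U^\flat=U\Theta$. Define $V^\flat$ similarly. Since $\Theta\preceq2(I+U^\top U)^{-1}$, the squared norm of each row of $U^\flat$ is at most twice its score, and likewise for $V^\flat$. Each eigenvalue of $U^\top U$ or $V^\top V$ that exceeds one contributes at least $1/2$ to $k$. Hence $Z^\flat=U^\flat(V^\flat)^\top$ satisfies
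\[
\rank(Z-Z^\flat)\le2k,\qquad \norm{Z^\flat}_*\le k .
\]
By \eqref{eq:ey}, $\sum_{j>q}\sigma_j(E)\le q$. Lemma~\ref{lem:local} now gives $I,J$ with
\begin{equation}\label{eq:IJ}
|I^c|+|J^c|\le8\beta q/\theta,\qquad \norm{E_{I,J}}_\F^2\le8\theta q,
\end{equation}
which proves (a). Moreover, the deleted indices have total score
\[
\xi:=\sum_{i\notin I}w_i+\sum_{j\notin J}w_{d+j}\le2\lambda\cdot8\beta q/\theta=16\theta q .
\]

\medskip\noindent\textbf{Part (b).}
In this part, implicit constants do not depend on $\theta$. Put
\[
Z'=Z-E_{I,J},\qquad H_1=(I+W_1)^{-1/2},\qquad H_2=(I+W_2)^{-1/2},\qquad Y=H_1Z'H_2 .
\]
The matrix $Z'$ agrees with $M_0$ on $\Omega$. Factor $Y=X_1X_2^\top$ with $\norm{X_1}_\F^2=\norm{X_2}_\F^2=\norm{Y}_*$. The factors $H_1^{-1}X_1$ and $H_2^{-1}X_2$ of $Z'$ then give a feasible triple with objective value $2\norm{Y}_*$. It suffices to prove $\norm{Y}_*\le k/8$. We bound three ranges of singular values.

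For the last range, write $Z'=(M_0)_{I,J}+Z-Z_{I,J}$. This differs from $Z^\flat-Z^\flat_{I,J}$ by a matrix of rank at most $r+4k\le2q$. Also
\[
\norm{Z^\flat-Z^\flat_{I,J}}_*\le\norm{U^\flat_{I^c}}_\F\norm{V^\flat}_\F+\norm{U^\flat}_\F\norm{V^\flat_{J^c}}_\F\le4\sqrt{\xi k}.
\]
Since $H_1$ and $H_2$ are contractions, \eqref{eq:ey} gives
\begin{equation}\label{eq:tail}
\sum_{j>2q}\sigma_j(Y)\le16\sqrt\theta\,q .
\end{equation}

For the middle range, consider the contractions $\hat U=H_1U$ and $\check U=(I+U_IU_I^\top)^{-1/2}U_I$. The matrix
\[
\Gamma:=\hat U^\top\hat U-\check U^\top\check U=(I+U_I^\top U_I)^{-1}-(I+U^\top U)^{-1}
\]
is positive semidefinite, and
\[
\tr\Gamma=\sum_{i\le d}w_i-\sum_{i\in I}u_i^\top(I+U_I^\top U_I)^{-1}u_i\le\sum_{i\notin I}w_i\le\xi .
\]
The matrix obtained by stacking $\check U$ above $\Gamma^{1/2}$ has the same Gram matrix as $\hat U$, so a partial isometry maps it to $\hat U$. Therefore
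\[
\hat U=G_1U_I+F_1,\qquad \norm{G_1}\le1,\quad \norm{G_1U_I}\le1,\quad \norm{F_1}_\F^2\le\xi .
\]
In the same way, $\hat V=H_2V=G_2V_J+F_2$. It follows that $H_1ZH_2=G_1Z_{I,J}G_2^\top+F$, where $F=F_1\hat V^\top+G_1U_IF_2^\top$ has $\norm{F}_\F\le2\sqrt\xi$. Hence
\[
Y-G_1(M_0)_{I,J}G_2^\top=G_1E_{I,J}G_2^\top+F-H_1E_{I,J}H_2 .
\]
By \eqref{eq:ey} and \eqref{eq:IJ},
\begin{equation}\label{eq:middle}
\sum_{j>r}\sigma_j(Y)^2\lesssim\theta q .
\end{equation}

For the first range, note that $\norm{Y}_\F\le\norm{\hat U}_\F\norm{\hat V}+\norm{E_{I,J}}_\F\le4\sqrt q$. Splitting the singular values at $r$ and $2q$, and using \eqref{eq:tail} and \eqref{eq:middle}, we conclude that
\[
\norm{Y}_*\le4\sqrt{rq}+C\sqrt\theta\,q .
\]
If $k>C_1r$, then $q\le3k$, and the right side is at most $(7/\sqrt{C_1}+3C\sqrt\theta)\,k$. This is at most $k/8$ when $\theta$ is small and $C_1$ is large. \qed

\begin{thebibliography}{99}

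\bibitem{bj} S.~Bhojanapalli and P.~Jain. Universal matrix completion. In \emph{ICML}, 2014.

\bibitem{cz} T.~T. Cai and W.-X. Zhou. Matrix completion via max-norm constrained optimization. \emph{Electronic Journal of Statistics}, 10(1):1493--1525, 2016.

\bibitem{ct} E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51(12):4203--4215, 2005.

\bibitem{cohen} M.~B. Cohen. Ramanujan graphs in polynomial time. In \emph{FOCS}, 2016.

\bibitem{dpvr} A.~De, C.~Portmann, T.~Vidick, and R.~Renner. Trevisan's extractor in the presence of quantum side information. \emph{SIAM Journal on Computing}, 41(4):915--940, 2012.

\bibitem{fhb} M.~Fazel, H.~Hindi, and S.~Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In \emph{American Control Conference}, 2003.

\bibitem{fs} M.~A. Forbes and A.~Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In \emph{STOC}, 2012.

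\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65(4):612--625, 2002.

\bibitem{fnppw} S.~Foucart, D.~Needell, R.~Pathak, Y.~Plan, and M.~Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. \emph{IEEE Transactions on Information Theory}, 67(2):1264--1290, 2021.

\bibitem{foygel} R.~Foygel and N.~Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In \emph{COLT}, 2011.

\bibitem{gstv} A.~C. Gilbert, M.~J. Strauss, J.~A. Tropp, and R.~Vershynin. One sketch for all: fast algorithms for compressed sensing. In \emph{STOC}, 2007.

\bibitem{gw} O.~Goldreich and A.~Wigderson. Tiny families of functions with random properties: a quality-size trade-off for hashing. \emph{Random Structures \& Algorithms}, 11(4):315--343, 1997.

\bibitem{glr} V.~Guruswami, J.~R. Lee, and A.~Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30(1):47--68, 2010.

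\bibitem{hariri} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

\bibitem{hss} E.~Heiman, G.~Schechtman, and A.~Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures \& Algorithms}, 45(2):306--317, 2014.

\bibitem{indyk} P.~Indyk. Explicit constructions for compressed sensing of sparse signals. In \emph{SODA}, 2008.

\bibitem{kkrt} M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege. Stable low-rank matrix recovery via null space properties. \emph{Information and Inference}, 5(4):405--441, 2016.

\bibitem{kllst} J.~A. Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian. Matrix completion in almost-verification time. In \emph{FOCS}, 2023. arXiv:2308.03661.

\bibitem{km} C.~K\"ummerle and D.~G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

\bibitem{lsjr} K.~Lee, R.~S. Srinivasa, M.~Junge, and J.~Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv preprint, October 2021.

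\bibitem{lmss} N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27(4):439--463, 2007.

\bibitem{mss} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM Journal on Computing}, 47(6):2488--2509, 2018.

\bibitem{rvw} O.~Reingold, S.~Vadhan, and A.~Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders and extractors. In \emph{FOCS}, 2000.

\bibitem{trevisan} L.~Trevisan. Extractors and pseudorandom generators. \emph{Journal of the ACM}, 48(4):860--879, 2001.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem{wzz} S.~Wang, T.~Zhang, and Z.~Zhang. Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion. arXiv:1412.7938, 2014.

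\bibitem{wz} A.~Wigderson and D.~Zuckerman. Expanders that beat the eigenvalue bound: explicit construction and applications. \emph{Combinatorica}, 19(1):125--138, 1999.

\bibitem{yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

\end{thebibliography}

\end{document}
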